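\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\smallparagraph}[1]{\smallskip\noindent\textbf{#1}\quad}
\newcommand{\regress}{\textsc{Regress}}
\newcommand{\rand}{\pi^{\mathrm{rand}}}

\title{The Worst Greedy Policy Simplifies\\ the Analysis of SQIRL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laidlaw, Zhu, Russell, and Dragan proved that their algorithm SQIRL, which explores at random and learns through a regression oracle, has sample complexity exponential only in the effective horizon of an MDP. Their proof estimates the probability of a wrong action at each timestep. It then compares the learner to an optimal policy assembled from the learner's own output. We give a shorter proof that needs neither step. We compare the learner to one fixed policy, the \emph{worst} greedy policy, so that a telescoping sum bounds its suboptimality directly by mean squared errors. A one-line recursion bounds those errors. The proof is self-contained and recovers the original bound with an explicit constant. It also extends to MDPs that have no action gap or in which greedy policies are only nearly optimal.
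\end{abstract}

\section{Introduction}

Reinforcement learning (RL) with random exploration can need a number of samples exponential in the horizon, yet it solves many benchmarks. \citet{laidlaw2024} account for this by observing that it is often optimal to act greedily on $Q^k$, the result of applying $k-1$ steps of value iteration to the random policy's Q-function. Their algorithm SQIRL estimates $Q^k$ one timestep at a time. Their main theorem bounds its sample complexity in terms of $k$, the action gap of $Q^k$, and the accuracy of a regression oracle.

Two difficulties shape their proof. First, the hypothesis only says that greedy policies are optimal \emph{from the initial distribution}. After one mistake, the learner may reach states where greedy actions are suboptimal and where tied greedy actions have different values. The original proof therefore builds an optimal policy from the learner's output and conditions on the absence of mistakes under two trajectory distributions. Second, the oracle controls the error at a \emph{random} action, while the algorithm \emph{maximizes} over actions. The original proof bridges this twice: by a lemma on value functions for the backups, and by a union bound over actions and Markov's inequality for the final choice of action.

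Our aim is to prove the same theorem with fewer steps. For the first difficulty, we compare to the greedy policy that breaks ties as badly as possible. It is optimal by hypothesis, and by construction no greedy action at any state does worse than its own. For the second, we track the largest error over actions, which controls both the backups and the final choice. The proof then consists of a union bound over oracle calls, a geometric series, and a telescoping sum. It is given in full in Appendix~\ref{sec:proofs} and invokes no outside result.

\section{Setup and Related Work}

An episodic Markov decision process (MDP) has horizon $T$, states $s\in\mathcal S$, a finite set of $A\ge2$ actions, an initial distribution, transitions $p_t(\cdot\mid s,a)$, and rewards $R_t(s,a)$ for $t\in[T]=\{1,\dots,T\}$. All functions and tie-breaking rules are measurable. For a policy $\pi=(\pi_1,\dots,\pi_T)$, we write $E_\pi$ for expectation over its episodes and $J(\pi)=E_\pi[\sum_t R_t(s_t,a_t)]$ for its return. Let $J^*=\max_\pi J(\pi)$. A policy is \emph{optimal} if $J(\pi)=J^*$ and \emph{$\epsilon$-optimal} if $J(\pi)\ge J^*-\epsilon$. The policy $\rand$ chooses actions uniformly. The sample complexity $N_{\epsilon,\delta}$ of an algorithm is the number of timesteps it needs to output an $\epsilon$-optimal policy with probability at least $1-\delta$.

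Under every policy, each reward-to-go $\sum_{t'\ge t}R_{t'}(s_{t'},a_{t'})$ lies in $[0,1]$ almost surely. For nonnegative rewards this is the normalization of total reward in \citet{laidlaw2024}. Their proof uses it in the present form when it passes rewards-to-go to the oracle as labels in $[0,1]$. It follows that the Q-values and values of any policy lie in $[0,1]$ at almost every state an episode visits, which is the only place we need to bound them.

\subsection{Related work}

The effective horizon was introduced for deterministic MDPs by \citet{laidlaw2023}. The algorithm, the oracle conditions, and the sample complexity bound below are due to \citet{laidlaw2024}, and theirs is the only earlier proof that we know of. Our error recursion is a rearrangement of theirs, which in turn draws on analyses of fitted value iteration \citep{munos2008}.

Our other ingredients are also known. The telescoping sum is the performance difference identity \citep{kakade2002}. \citet[Theorem~2.2]{ross2011} use it to compare a policy trained forward in time to a fixed expert. The value function that minimizes over a set of permitted actions comes from work on set-valued policies \citep{fard2011,tang2020}. That a greedy choice loses at most twice the estimation error is classical \citep{singh1994}. Gap conditions on the optimal Q-function are used to obtain fast rates by \citet{farahmand2011} and \citet{hu2021}. Our contribution is to notice that the minimizing value function is the right one to telescope in the analysis of SQIRL.

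\section{The Worst Greedy Policy and SQIRL}

Let $Q^1$ be the Q-function of $\rand$. Set $V^j_t(s)=\max_aQ^j_t(s,a)$ and $V^j_{T+1}=0$, and define
\[
Q^{j+1}_t(s,a)=R_t(s,a)+E_{s'\sim p_t(\cdot\mid s,a)}\big[V^j_{t+1}(s')\big].
\]
Each $Q^j_t$ is the time-$t$ Q-function of some policy. Fix $k\in[T]$ and define the \emph{shortfall} of an action by
\[
g_t(s,a)=V^k_t(s)-Q^k_t(s,a)\ge0 .
\]
An action is \emph{greedy} if its shortfall is zero, and a policy is greedy if it takes only greedy actions.

\begin{definition}[\citealp{laidlaw2024}]
An MDP is \emph{$k$-QVI-solvable} if all greedy policies are optimal. Its \emph{$k$-gap} $\Delta_k$ is the infimum of the positive shortfalls, and $\bar H_k=k+\log_A(1/\Delta_k^2)$. The \emph{stochastic effective horizon} is the least $\bar H_k$ among those $k$ for which the MDP is $k$-QVI-solvable.
\end{definition}

We take $\Delta_k>0$, since otherwise $\bar H_k$ is infinite and there is nothing to prove. Solvability enters our argument only through the following lemma, which involves no learning.

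\begin{lemma}\label{lemma:return}
In a $k$-QVI-solvable MDP, every policy $\pi$ satisfies
\[
J^*-J(\pi)\le\frac1{\Delta_k^2}\sum_{t=1}^TE_\pi\big[g_t(s_t,a_t)^2\big].
\]
\end{lemma}

All proofs are in Appendix~\ref{sec:proofs}. The idea is that, relative to the worst greedy policy, a greedy action loses nothing. Any other action loses at most $1$ and has shortfall at least $\Delta_k$. It remains to show that SQIRL has small mean squared shortfall.

\subsection{SQIRL}

In iteration $i$ of SQIRL (Algorithm~\ref{alg:sqirl}), the function $\hat Q_t$ estimates $Q_t^{i+k-t}$, so the last function fitted estimates $Q^k_i$. We make explicit that the lookahead stops at the end of the episode.

\begin{algorithm}[ht]
\caption{Shallow Q-iteration via reinforcement learning \citep{laidlaw2024}.}\label{alg:sqirl}
\begin{algorithmic}[1]
\For{$i=1,\dots,T$}
\State Sample $m$ episodes, playing $\pi_1,\dots,\pi_{i-1}$ and then $\rand$. Let $\tau=\min\{i+k-1,T\}$.
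\State $\hat Q_\tau\gets$ \regress{} on the $m$ triples $\big(s_\tau,\,a_\tau,\,\sum_{t\ge\tau}R_t(s_t,a_t)\big)$.
\For{$t=\tau-1,\dots,i$}
\State $\hat Q_t\gets$ \regress{} on the $m$ triples $\big(s_t,\,a_t,\,R_t(s_t,a_t)+\max_a\hat Q_{t+1}(s_{t+1},a)\big)$.
\EndFor
\State Choose $\pi_i(s)\in\arg\max_a\hat Q_i(s,a)$ for each $s$.
\EndFor
\State \Return $\pi=(\pi_1,\dots,\pi_T)$.
\end{algorithmic}
\end{algorithm}

\smallparagraph{Regression assumptions} We use the original conditions on the oracle, writing $c\ge1$ for the absolute constant in their $O(\cdot)$ notation. We index the $k-1$ backups by the Q-functions they produce, $Q^2,\dots,Q^k$; the range printed in the original is shifted by one.

\begin{assumption}[Regression oracle conditions]\label{assumption:oracle}
The oracle \regress{} outputs functions from a class $\mathcal H$ with values in $[0,1]$. Let $\mathcal V=\{\max_aQ(\cdot,a):Q\in\mathcal H\}$, and let $\|\cdot\|_{\mathcal D}$ be the $L_2$ norm under a distribution $\mathcal D$. For the given $\alpha\ge1$, there are positive functions $F$ and $G$ such that the following hold for all $m\ge2$ and $\delta\in(0,1]$.

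\smallparagraph{(Regression)} Let $t\in[T]$. Draw $m$ triples $(s,a,y)$ i.i.d.\ from any $\mathcal D$ with $y\in[0,1]$ and $E[y\mid s,a]=Q^1_t(s,a)$. With probability at least $1-\delta$, the output $\hat Q$ satisfies
\[
\|\hat Q(s,a)-Q^1_t(s,a)\|_{\mathcal D}\le\sqrt{cF(\delta)\log(m)/m}.
\]

\smallparagraph{(Fitted Q-iteration)} Let $t\in[T-1]$ and $2\le j\le k$. Draw $m$ triples $(s,a,s')$ i.i.d.\ from any $\mathcal D$ with $s'\sim p_t(\cdot\mid s,a)$. With probability at least $1-\delta$, simultaneously for all $\hat V\in\mathcal V$, the output $\hat Q$ on the labels $R_t(s,a)+\hat V(s')$ satisfies
\[
\|\hat Q(s,a)-Q^j_t(s,a)\|_{\mathcal D}\le\alpha\,\|\hat V(s')-V^{j-1}_{t+1}(s')\|_{\mathcal D}+\sqrt{cG(\alpha,\delta)\log(m)/m}.
\]
\end{assumption}

We can now state the main theorem of \citet{laidlaw2024}, along with the explicit inequality from which we derive it.

\begin{theorem}[SQIRL sample complexity]\label{theorem:main}
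Let $\alpha\ge1$ and $\delta,\epsilon\in(0,1]$. Let the MDP be $k$-QVI-solvable, let Assumption~\ref{assumption:oracle} hold, and put $D=F(\frac\delta{kT})+G(\alpha,\frac\delta{kT})$. For each $m\ge2$, with probability at least $1-\delta$ the output $\pi$ of SQIRL satisfies
\begin{equation}\label{eq:main}
J^*-J(\pi)\le\frac{64c\,T\alpha^{2(k-1)}A^kD}{\Delta_k^2}\cdot\frac{\log m}{m}.
\end{equation}
In particular, for $D\ge\epsilon/(kT)$ and the universal constant $C=128c\log_2(512c)$, the output is $\epsilon$-optimal with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:threshold}
m\ge C\,\frac{kT\alpha^{2(k-1)}A^kD}{\Delta_k^2\,\epsilon}\log\frac{kT\alpha AD}{\Delta_k\,\epsilon}.
\end{equation}
Hence $N_{\epsilon,\delta}=\widetilde O\big(kT^3\alpha^{2(k-1)}A^{\bar H_k}D\log(\alpha D)/\epsilon\big)$.
\end{theorem}

The condition $D\ge\epsilon/(kT)$ holds as soon as $F$ or $G$ is at least $1$, and it only keeps the logarithm in \eqref{eq:threshold} from degenerating. Some such normalization is implicit in the original statement, which is false for arbitrarily small $D$ (Appendix~\ref{sec:small}). Inequality~\eqref{eq:main} holds for every $D>0$. Table~\ref{tab:compare} compares the two proofs.

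\begin{table}[ht]
\centering\small
\begin{tabular}{l|p{0.39\textwidth}p{0.29\textwidth}}
\toprule
\bf Step & \bf Original proof & \bf This proof\\
\midrule
Comparison policy & Built from the learner's output & Fixed by the MDP\\
Bound on the return & Union bound over mistakes, then conditioning under two trajectory distributions & One telescoping sum\\
Choice of action & Union bound over actions, then Markov's inequality & Pointwise: the shortfall is at most twice the error\\
Backups & Separate Q-function and value errors, with an induction on an auxiliary bound & One error and a geometric series\\
\bottomrule
\end{tabular}
\caption{The proof in Appendix B.2 of \citet{laidlaw2024} and the proof given here. The only event whose probability we estimate is the failure of an oracle call.}\label{tab:compare}
\end{table}

\smallparagraph{Beyond exact solvability} Our bound on the shortfall of SQIRL uses neither solvability nor the gap. Enlarging the set of actions available to the comparison policy therefore gives a guarantee in every MDP.

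\begin{corollary}\label{cor:general}
For $\gamma>0$, let $J_\gamma$ be the least return of a policy whose actions all have shortfall below $\gamma$. In any MDP, under Assumption~\ref{assumption:oracle} and with $m$ and $D$ as above, with probability at least $1-\delta$ the output of SQIRL satisfies
\[
J(\pi)\ge\sup_{\gamma>0}\left\{J_\gamma-\frac{64c\,T\alpha^{2(k-1)}A^kD}{\gamma^2}\cdot\frac{\log m}{m}\right\}.
\]
\end{corollary}

\section{Conclusion}

We have reduced the sample complexity bound for SQIRL to two independent facts. In a $k$-QVI-solvable MDP, any policy with small mean squared shortfall is nearly optimal. In any MDP, an accurate oracle gives SQIRL small mean squared shortfall. Since the first fact does not mention the algorithm, it can be reused for other methods that estimate $Q^k$.

\begin{thebibliography}{10}
\small

\bibitem[Farahmand(2011)]{farahmand2011}
A.-m. Farahmand. Action-gap phenomenon in reinforcement learning. In \emph{NeurIPS}, 2011.

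\bibitem[Hu et~al.(2021)]{hu2021}
Y.~Hu, N.~Kallus, and M.~Uehara. Fast rates for the regret of offline reinforcement learning. arXiv:2102.00479, 2021.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[Laidlaw et~al.(2023)]{laidlaw2023}
C.~Laidlaw, S.~Russell, and A.~Dragan. Bridging RL theory and practice with the effective horizon. In \emph{NeurIPS}, 2023. arXiv:2304.09853.

\bibitem[Laidlaw et~al.(2024)]{laidlaw2024}
C.~Laidlaw, B.~Zhu, S.~Russell, and A.~Dragan. The effective horizon explains deep RL performance in stochastic environments. In \emph{ICLR}, 2024. arXiv:2312.08369.

\bibitem[Milani~Fard and Pineau(2011)]{fard2011}
M.~Milani~Fard and J.~Pineau. Non-deterministic policies in Markovian decision processes. \emph{Journal of Artificial Intelligence Research}, 40, 2011. arXiv:1401.3871.

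\bibitem[Munos and Szepesv\'ari(2008)]{munos2008}
R.~Munos and C.~Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{Journal of Machine Learning Research}, 9, 2008.

\bibitem[Ross et~al.(2011)]{ross2011}
S.~Ross, G.~J. Gordon, and J.~A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In \emph{AISTATS}, 2011. arXiv:1011.0686.

\bibitem[Singh and Yee(1994)]{singh1994}
S.~P. Singh and R.~C. Yee. An upper bound on the loss from approximate optimal-value functions. \emph{Machine Learning}, 16, 1994.

\bibitem[Tang et~al.(2020)]{tang2020}
S.~Tang, A.~Modi, M.~W. Sjoding, and J.~Wiens. Clinician-in-the-loop decision making: Reinforcement learning with near-optimal set-valued policies. In \emph{ICML}, 2020. arXiv:2007.12678.

\end{thebibliography}

\newpage
\appendix
\noindent{\Large\textsc{Appendix}}

\section{Proofs}\label{sec:proofs}

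\subsection{Proof of Lemma~\ref{lemma:return}}

\begin{proof}
Set $W_{T+1}=0$ and, for $t=T,\dots,1$,
\begin{equation}\label{eq:worst}
U_t(s,a)=R_t(s,a)+E_{s'\sim p_t(\cdot\mid s,a)}[W_{t+1}(s')],
\qquad
W_t(s)=\min_{a:\,g_t(s,a)=0}U_t(s,a).
\end{equation}
These are the Q-function and value function of the greedy policy that takes a minimizing action. So they lie in $[0,1]$ along episodes, and solvability gives $E[W_1(s_1)]=J^*$. Since $E_\pi[U_t(s_t,a_t)]=E_\pi[R_t(s_t,a_t)+W_{t+1}(s_{t+1})]$, telescoping gives
\[
J^*-J(\pi)=\sum_{t=1}^TE_\pi\big[W_t(s_t)-U_t(s_t,a_t)\big].
\]
If $g_t(s_t,a_t)=0$, the bracket is at most $0$ by \eqref{eq:worst}. Otherwise it is at most $1\le g_t(s_t,a_t)^2/\Delta_k^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:main}}

We first bound the shortfall of SQIRL.

\begin{lemma}\label{lemma:shortfall}
Let $\eta=\sqrt{cD\log(m)/m}$. In any MDP, under Assumption~\ref{assumption:oracle}, with probability at least $1-\delta$ the output of SQIRL satisfies $E_\pi[g_i(s_i,a_i)^2]\le64\,\alpha^{2(k-1)}A^k\eta^2$ for all $i\in[T]$.
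\end{lemma}

\begin{proof}
Given the earlier iterations, the episodes of each iteration are i.i.d., so Assumption~\ref{assumption:oracle} applies to each oracle call with failure probability $\delta/(kT)$. Its uniformity in $\hat V$ allows the calls to share data. There are at most $kT$ calls, so all their guarantees hold with probability at least $1-\delta$. Fix such an outcome and an iteration $i$.

Let $\|\cdot\|$ be the $L_2$ norm over a fresh episode sampled as in that iteration. For $i\le t\le\tau$, define
\[
e_t=\max_a\big|\hat Q_t(s_t,a)-Q_t^{i+k-t}(s_t,a)\big|,
\qquad\text{and set } e_{\tau+1}=0 .
\]
Then
\[
\|e_t\|\le\sqrt A\,\big\|\hat Q_t(s_t,a_t)-Q_t^{i+k-t}(s_t,a_t)\big\|\le\sqrt A\,\big(\alpha\|e_{t+1}\|+\eta\big).
\]
The first inequality holds because, given $s_t$, the uniform action $a_t$ attains the maximum with probability at least $1/A$. For $t<\tau$, the second is the fitted Q-iteration condition together with $|\max_a x_a-\max_a y_a|\le\max_a|x_a-y_a|$. For $t=\tau$ it is the regression condition, since either $i+k-\tau=1$, or $\tau=T$ and $Q^j_T=Q^1_T$ for all $j$.

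Unrolling at most $k$ steps, and using $\alpha\sqrt A\ge\sqrt2$ and $\sum_{j\ge0}2^{-j/2}<4$, we get
\[
\|e_i\|\le\sqrt A\,\eta\sum_{j=0}^{k-1}(\alpha\sqrt A)^j\le4\,\alpha^{k-1}A^{k/2}\eta .
\]
Finally, $\pi_i(s_i)$ maximizes a function that is within $e_i$ of $Q^k_i(s_i,\cdot)$, so $g_i(s_i,\pi_i(s_i))\le2e_i$. The state $s_i$ has the same distribution here as under $\pi$, so $E_\pi[g_i(s_i,a_i)^2]\le4\|e_i\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Substituting Lemma~\ref{lemma:shortfall} into Lemma~\ref{lemma:return} gives \eqref{eq:main}.

It remains to solve for $m$. We may assume $\Delta_k\le1$, since otherwise all shortfalls vanish along episodes and every policy is optimal by Lemma~\ref{lemma:return}. Put
\[
B=\frac{128c\,T\alpha^{2(k-1)}A^kD}{\Delta_k^2\,\epsilon},
\qquad
Y=\frac{kTD}{\epsilon}\cdot\frac{\alpha A}{\Delta_k}.
\]
The right side of \eqref{eq:main} equals $\epsilon B\log(m)/(2m)$. As $\log m\le\log B+m/B$, this is at most $\epsilon$ once $m\ge B\log B$. The two factors of $Y$ are at least $1$ and $2$ respectively, so $B\le128c\,Y^{2k}$ and $\log B\le\log_2(512c)\,k\log Y$. Thus \eqref{eq:threshold}, which reads $m\ge\log_2(512c)\,kB\log Y$, implies both $m\ge B\log B$ and $m\ge2$. The bound on $N_{\epsilon,\delta}$ follows because SQIRL uses $T^2m$ timesteps and $A^k/\Delta_k^2=A^{\bar H_k}$.
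\end{proof}

\subsection{Proof of Corollary~\ref{cor:general}}

\begin{proof}
In \eqref{eq:worst}, minimize instead over the actions with $g_t(s,a)<\gamma$. Then $E[W_1(s_1)]\ge J_\gamma$. Each bracket in the telescoping sum is at most $0$ when $g_t(s_t,a_t)<\gamma$ and at most $1$ otherwise, so $J_\gamma-J(\pi)\le\gamma^{-2}\sum_tE_\pi[g_t(s_t,a_t)^2]$. Now apply Lemma~\ref{lemma:shortfall}, whose event does not depend on $\gamma$.
\end{proof}

\section{The normalization of $D$}\label{sec:small}

This example is not part of the proof. It shows that \eqref{eq:threshold} cannot suffice for all $D>0$, whatever the constant $C>0$.

Take $T=A=2$, $k=\alpha=1$, $\epsilon=\delta=\frac12$, and $0<\Delta<\frac1{32}$. There are four states $x,u,v,z$, and episodes start at $x$. The two actions at $x$ lead to $u$ and $v$ respectively, and all other transitions lead to $z$. Define
\[
q(x,\cdot)=(\tfrac12,\tfrac12-\Delta),\qquad q(u,\cdot)=(1,0),\qquad q(v,\cdot)=(\tfrac12-\Delta,\tfrac12-\Delta),\qquad q(z,\cdot)=(0,0).
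\]
Let the rewards at both timesteps equal $q$, except that $R_1(x,\cdot)=0$. Then $Q^1_1=Q^1_2=q$, and the MDP is $1$-QVI-solvable with $J^*=1$ and $\Delta_1=\Delta$.

Let the oracle return $q$, except that on datasets of size two it swaps the two values at $x$. Assumption~\ref{assumption:oracle} holds with $c=1$, $F\equiv3\Delta^2$, and $G\equiv\Delta^2$, since its second condition is empty when $k=1$. So $D=4\Delta^2$, the logarithm in \eqref{eq:threshold} is $\log(32\Delta)<0$, and $m=2$ satisfies \eqref{eq:threshold}. But with $m=2$, SQIRL always moves to $v$ and has return $\frac12-\Delta<J^*-\epsilon$.

\end{document}
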